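# The Minimax Price of Missing Data in Gaussian Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of a $d$-dimensional Gaussian in Wasserstein distance when feature $j$ is observed independently with a probability $p_j$ bounded away from $0$ and $1$. The covariance is bounded above but may be singular. We determine the minimax risk up to constants, for every sample size $n$ and every dimension. Let $\pi=\prod_j p_j$ be the probability that a row is complete. From $n=d$ until $n$ is exponentially large, the squared error is of order $d^{3/2}/\sqrt n$, whereas complete data achieves $d^2/n$. The parametric rate returns at $n=1/\pi$, and is then $1/(n\sqrt\pi)$, with no further dependence on $d$. We also find the order of the risk throughout the transition. The upper bound rests on a determinantal inequality that compares erased coordinates with additive Gaussian noise.

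## 1 Introduction

A table with missing entries can be used in two simple ways. One can keep only the complete rows, whose proportion $\pi$ decays exponentially with the number of features. One can also fill the gaps with zeros and correct the bias of the first two moments. The second approach only needs each pair of features to be observed together. When covariances are compared in Frobenius norm, it loses only a constant factor.

Bleistein, Bellet and Josse [1] brought this correction to optimal transport. They give bounds of order $n^{-1/2}$ for the Bures-Wasserstein distance and for linear Monge maps. These bounds diverge as the smallest eigenvalue of the covariance tends to zero. Yet nearly collinear features are common, and [1] uses its estimator to tune low-rank matrix completion.

With complete data, collinearity does no harm to estimation in Wasserstein distance, because the sample covariance makes small errors in directions of small variance. With missing data, a linear relation among many features can be checked directly only on rows where all of them are present. This raises the following question:

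> *how well can a Gaussian be learned in Wasserstein distance from incomplete rows, when nothing keeps its covariance away from singularity?*

**Contributions and Outline.** Section 4 shows that no estimator can remove the eigenvalue dependence in [1], and that both strategies above are suboptimal for large $n$. Section 5 proves an information inequality for incomplete rows and determines the minimax squared Wasserstein risk (Theorem 5.4). Its order is as follows.

| Sample size | Minimax risk |
|---|---|
| $d\le n\le \pi^{-1/2}$ | $d^{3/2}/\sqrt n$ |
| $d\le n=e^{-\ell}/\pi$, with $1\le\ell\le d$ | $\big(1+\ell/\log(ed/\ell)\big)\sqrt{\ell/n}$ |
| $n\ge1/\pi$ | $1/(n\sqrt\pi)$ |

In the last regime, the effective sample size is the geometric mean of the number of rows and the expected number of complete rows. Section 5.4 gives consequences for Monge maps and for the distance between two distributions.

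## 2 Related Work

**Estimation with Missing Data.** The debiased covariance estimator was analyzed by Lounici [2] and, with heterogeneous probabilities, by Lounici and Pacreau [3]. They prove nearly matching upper and lower bounds in matrix norms, which give no special weight to small eigenvalues. Bhattacharyya et al. [4] learn Gaussians in total variation under self-censoring, and show that a dependence on the smallest eigenvalue is needed in that model. The fact that erasures act on a delocalized direction as a Gaussian channel, which underlies Proposition 4.1, is also used in [5, Appendix B.4].

**Statistical Optimal Transport.** For complete data, Rippl, Munk and Sturm [6] give limit laws for the Gaussian Wasserstein distance, and Flamary, Lounici and Ferrari [7] give concentration bounds for linear Monge maps. The closest work is [1]. Without an eigenvalue assumption, existing tools give the upper bounds $d^{3/2}/\sqrt n$ by debiasing and $d^2/(n\pi)$ by complete case analysis. We know of no earlier lower bound that captures the effect of missingness on this loss. A related phenomenon occurs in quantum tomography, where small eigenvalues slow the squared Bures error of nonadaptive measurements from $1/n$ to $1/\sqrt n$ [8].

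**Determinantal Sampling and Frames.** Mutný, Dereziński and Krause [9] showed that, under determinantal sampling, the expected inverse of a principal submatrix is a ridge inverse. Lemma 5.1 is a second-order relative of their identity, transferred to independent masks by a change of measure. We combine it with generalized least squares for linear covariance models [10]. Our lower bound needs a matrix that stays well conditioned when rows are deleted, in the spirit of erasure-robust frames [11].

## 3 Setup and Mathematical Background

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and trace norms, and $|\cdot|$ for the Euclidean norm. For a symmetric $d\times d$ matrix, $M_S$ is the principal submatrix indexed by $S\subset[d]$. For a rectangular matrix, $Z_S$ consists of the rows in $S$. The constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, depend only on the number $\alpha$ below. Proofs are in the appendices.

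### 3.1 Missing Values

**Data.** The rows $X_1,\dots,X_n$ are drawn independently from $\mu$. For each row we see a set $S$ of observed features and the entries in $S$. We write $T=[d]\setminus S$ for the missing features, and $x_i$ for the $i$-th row with its missing entries set to zero.

**Assumption 1** (Gaussian data). The distribution $\mu$ belongs to
$$\mathcal G=\{\mathcal N(m,\Sigma):\ \|m\|_\infty\le1,\ 0\preceq\Sigma\preceq I\}.$$

**Assumption 2** (Heterogeneous missingness, completely at random). Each entry of column $j$ is observed with a known probability $p_j\in[\alpha,1-\alpha]$, independently of everything else, where $0<\alpha\le1/2$.

Set $P=\operatorname{diag}(p_j)$ and $\pi=\det P$, so that $\alpha^d\le\pi\le e^{-\alpha d}$. The debiased estimator of the second moment matrix [2, 3] is
$$\widehat\Xi^{\rm deb}=\frac1n\sum_{i=1}^n\Big[P^{-1}x_ix_i^\top P^{-1}+(P^{-1}-P^{-2})\operatorname{diag}(x_ix_i^\top)\Big].\tag{1}$$

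### 3.2 Optimal Transport

**Bures-Wasserstein Distance.** Let $\mathsf W$ be the Euclidean 2-Wasserstein distance. Between Gaussians,
$$\mathsf W^2(\mu,\mu')=|m-m'|^2+\operatorname{tr}\big[\Sigma+\Sigma'-2(\Sigma^{1/2}\Sigma'\Sigma^{1/2})^{1/2}\big].$$

**Linear Monge Maps.** The Monge map from $\gamma_d=\mathcal N(0,I)$ to $\mu$ is $\mathsf T_\mu(x)=m+\Sigma^{1/2}x$. Define
$$\mathsf D^2(\mu,\mu')=\|\mathsf T_\mu-\mathsf T_{\mu'}\|^2_{L^2(\gamma_d)}=|m-m'|^2+\|\Sigma^{1/2}-\Sigma'^{1/2}\|_F^2\ \ge\ \mathsf W^2(\mu,\mu').$$
In the coordinates $(m,\Sigma^{1/2})$, the class $\mathcal G$ is compact and convex, with squared diameter at most $5d$. Projecting an estimator onto $\mathcal G$ therefore never increases its error in $\mathsf D$.

**Minimax Risks.** Allowing randomized estimators, let
$$R_n=\inf_{\widehat\mu}\sup_{\mu\in\mathcal G}\mathbb E\,\mathsf W^2(\widehat\mu,\mu),\qquad \overline R_n=\inf_{\widehat\mu\in\mathcal G}\sup_{\mu\in\mathcal G}\mathbb E\,\mathsf D^2(\widehat\mu,\mu).$$
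The estimator in $R_n$ need not be Gaussian. We have $R_n\le\overline R_n\le5d$.

For comparison, take complete centered data. The sample covariance is $\Sigma^{1/2}\widehat C\Sigma^{1/2}$, where $\widehat C$ is the sample covariance of standard Gaussian vectors. Its squared Wasserstein risk is at most
$$\mathbb E\|\Sigma^{1/2}(\widehat C^{1/2}-I)\|_F^2\le\mathbb E\|\widehat C-I\|_F^2=d(d+1)/n,$$
however ill conditioned $\Sigma$ is.

## 4 Hidden Linear Relations and the Limits of Debiasing

For $Z\in\mathbb R^{d\times s}$ and a positive definite $s\times s$ matrix $A$, let
$$\mu_A=\mathcal N\big(0,(I+ZA^{-1}Z^\top)^{-1}\big)\in\mathcal G.\tag{2}$$
When $A$ is small, the data nearly satisfy the relations $Z^\top X=0$. The law of an incomplete row depends on $A$ only through $A+Z_T^\top Z_T$ (Lemma C.3), so the missing features act as noise on these relations. A single relation already changes the rate.

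**Proposition 4.1.** Let $F(\mu)$ be either $\mathsf W(\mu,\gamma_d)$ or $\mathsf W^2(\mu,\gamma_d)$. For all $n$ and $d$,
$$\inf_{\widehat F}\sup_{\mu\in\mathcal G}\mathbb E|\widehat F-F(\mu)|\gtrsim\big(n(1+n\pi)\big)^{-1/4}.$$

The error is thus at least of order $n^{-1/4}$ up to the exponentially large sample size $1/\pi$. In particular, the inverse eigenvalue in [1, Theorem 5.2] cannot be replaced by any polynomial in $d$, whatever estimator is used. We next examine the two standard strategies.

**Proposition 4.2.** Consider the centered distributions in $\mathcal G$ and the loss $\mathsf W^2$.

1. The estimator $\mathcal N(0,\widehat\Xi^{\rm deb}_+)$, where $+$ denotes the positive part, has risk $\lesssim d^{3/2}/\sqrt n$. For $d\ge2$, its worst-case risk is $\gtrsim1/\sqrt n$ for every $n$.
2. Every estimator that uses only the complete rows has worst-case risk $\gtrsim1\wedge(n\pi)^{-1}$.

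Neither strategy attains $1/(n\sqrt\pi)$ uniformly in $n$ and $d$.

## 5 Minimax Bures-Wasserstein Estimation with Missing Data

### 5.1 The Information in an Incomplete Row

For $M\succ0$ and symmetric $H$, let
$$\mathcal I_M(H)=\mathbb E_S\operatorname{tr}\big[(M_S^{-1}H_S)^2\big].$$
This is twice the Fisher information, in direction $H$, of one incomplete row drawn from $\mathcal N(0,M)$.

**Lemma 5.1.** For every $\tau>0$,
$$\mathcal I_M(H)\ \ge\ \kappa(\tau)\operatorname{tr}\Big[\big((M+\tau P^{-1})^{-1}H\big)^2\Big],\qquad\kappa(\tau)=\pi\,\frac{\det(M+\tau P^{-1})}{\det(M+\tau I)}.\tag{3}$$
Let $\tau_1\le\dots\le\tau_d$ be the eigenvalues of $M$, with orthonormal eigenvectors $u_1,\dots,u_d$, and let $\beta=1+\alpha/2$. Then, for $i\le j$,
$$(u_i^\top Hu_j)^2\lesssim\frac{\tau_j^2}{\pi\beta^j}\,\mathcal I_M(H).\tag{4}$$

Inequality (3) says that $n$ incomplete rows carry at least as much Fisher information as $n\kappa(\tau)$ complete rows with added noise $\mathcal N(0,\tau P^{-1})$. The factor $\kappa(\tau)$ tends to $\pi$ as $\tau\to0$ and to $1$ as $\tau\to\infty$. Each eigenvalue below $\tau$ improves it by a constant factor. Many linear relations are therefore harder to hide than one.

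### 5.2 Refining a Pilot Estimator

An informal computation explains the square root of $\pi$. In the eigenbasis of the covariance, a small error $\Delta$ costs about $\sum_{i\le j}\Delta_{ij}^2/\tau_j$. Debiasing estimates each entry with variance $1/n$, and (4) offers variance $\tau_j^2/(n\pi\beta^j)$. The smaller of the two is at most their geometric mean, so the eigenvalues cancel:
$$\sum_{j}\frac j{n\tau_j}\Big(1\wedge\frac{\tau_j^2}{\pi\beta^j}\Big)\le\frac1{n\sqrt\pi}\sum_{j\ge1}j\beta^{-j/2}\lesssim\frac1{n\sqrt\pi}.$$

Two difficulties remain. The eigenbasis is unknown, so we take it from a pilot estimator. Also, this bound is not sharp when $n\pi<1$. In that case we use the likelihood to show that the relative error is nearly of low rank. The resulting rate is $\psi_n$, where
$$\ell_n=d\wedge\Big(1+\log_+\frac1{n\pi}\Big),\qquad k_n=\Big\lceil\frac{\ell_n}{\log(ed/\ell_n)}\Big\rceil,\qquad\psi_n=\frac{k_n\sqrt{\ell_n}}{\sqrt{n(1+n\pi)}}.$$
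Roughly, when $n\pi<1$, one must delete about $\ell_n$ fixed columns before a complete row appears, and the most complete row has about $k_n$ missing entries.

**Proposition 5.2.** Fix $n\ge d$, $\delta>0$, $\widetilde m\in\mathbb R^d$ and $\widetilde\Sigma\succeq0$. There is an estimator $\widehat\mu\in\mathcal G$ with the following property. If $\mu=\mathcal N(m,\Sigma)\in\mathcal G$ satisfies
$$|m-\widetilde m|^2\le\frac{20d}{\alpha n}\quad\text{and}\quad\|\Sigma^{1/2}-\widetilde\Sigma^{1/2}\|_F^2\le\delta,$$
then $\mathsf D^2(\widehat\mu,\mu)\lesssim\psi_n+\sqrt{\psi_n\delta}$ with probability at least $0.9$.

The pilot error enters under a square root. This lets us close a recursion on the minimax risk without losing a logarithmic factor.

### 5.3 The Minimax Rate

For the lower bound, we hide a $k\times r$ block of the matrix $A$ in (2). The next lemma provides a suitable $Z$. Its first $k$ columns and its last $r$ columns decay along the features at two different geometric rates.

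**Lemma 5.3.** Let $g(x)=x\log(ed/x)$, with $g(0)=0$. There is a constant $C_0\ge1$ with the following property. Let $1\le k\le r\le d/8$ be integers, and let $\lambda>0$ satisfy $\lambda^2\ge\pi C_0^re^{g(k-1)}$. Then some $Z\in\mathbb R^{d\times(k+r)}$ has all its singular values in $[c,C]$ and satisfies
$$\sum_{a\le k<b}\mathbb E_T[Q_{aa}Q_{bb}]\lesssim kr,\qquad\text{where }Q=(\lambda I+Z_T^\top Z_T)^{-1}.$$

We can now state the main result.

**Theorem 5.4.** Under Assumptions 1 and 2, for all $n,d\ge1$,
$$R_n\ \asymp\ \overline R_n\ \asymp\ d\wedge\frac{k_n\sqrt{\ell_n}}{\sqrt{n(1+n\pi)}}.$$

For $d\le n\le\pi^{-1/2}$ we have $k_n\asymp\ell_n\asymp d$, and the risk is of order $d^{3/2}/\sqrt n$. Within this range, Wasserstein accuracy $\varepsilon$ takes order $d^3/\varepsilon^4$ incomplete rows, whereas order $d^2/\varepsilon^2$ complete rows suffice. By Proposition 4.2, debiasing is optimal here for centered data.

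For $n\ge1/\pi$ we have $k_n=\ell_n=1$, and the risk is of order $1/(n\sqrt\pi)$. Learning the whole distribution is then no harder than learning the single relation behind Proposition 4.1. Between these regimes, both $k_n$ and $\ell_n$ matter. For example, at $n\pi=e^{-\sqrt d}$ with $d$ large, the risk is of order $d^{3/4}/(\sqrt n\log d)$.

### 5.4 Application to Monge Maps and Distances

**Corollary 5.5.**

1. The minimax risk for estimating $\mathsf T_\mu$ in squared $L^2(\gamma_d)$ norm is of order $d\wedge\psi_n$.
2. Suppose we also observe $n'$ independent incomplete rows from $\eta\in\mathcal G$, with observation probabilities in $[\alpha,1-\alpha]$ whose product is $\pi'$. If $n\pi\ge1$ and $n'\pi'\ge1$, then
$$\inf_{\widehat F}\sup_{\mu,\eta\in\mathcal G}\mathbb E\big(\widehat F-\mathsf W(\mu,\eta)\big)^2\asymp\frac1{n\sqrt\pi}+\frac1{n'\sqrt{\pi'}}.$$

## 6 Conclusion

We determined the cost of heterogeneous missingness for learning a Gaussian in Wasserstein distance without a conditioning assumption. The error decays as $n^{-1/4}$ for exponentially long. Once complete rows appear, it becomes parametric, with effective sample size $n\sqrt\pi$.

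**Limitations and Future Work.**

1. The constants depend on $\alpha$. The theorem does not describe the passage to complete data as $p_j\to1$.
2. The estimator behind Theorem 5.4 searches a large net. We make no claim of computational efficiency for it, and we report no experiments.
3. When $n\pi<1$, our bounds for estimating the scalar $\mathsf W(\mu,\eta)$ do not match in their dependence on $d$.

## A Mathematical Background

**Matrix Inequalities.** For $A,B\succeq0$, the Powers–Størmer inequality [12] states that $\|A^{1/2}-B^{1/2}\|_F^2\le\|A-B\|_*$.

For symmetric $H$, the quantity $\operatorname{tr}(AHBH)$ is nondecreasing in each of $A,B\succeq0$. We call this *trace monotonicity*.

If $G$ has full column rank, then $1/((G^\top G)^{-1})_{aa}$ is the squared distance from column $a$ to the span of the other columns.

**Random Matrices** [13]. Let $G$ be an $N\times s$ standard Gaussian matrix with $N\ge s$. Then
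$$\mathbb E\|G\|\le\sqrt N+\sqrt s,\qquad\mathbb P\big(\sigma_{\min}(G)<\sqrt N-\sqrt s-t\big)\le e^{-t^2/2}.$$
A matrix of independent uniform signs of the same size has expected norm $\lesssim\sqrt N$.

**Divergences.** The sum of the two Kullback–Leibler divergences between nondegenerate Gaussians is
$$\tfrac12\operatorname{tr}\big[(\Sigma-\Sigma')\Sigma^{-1}(\Sigma-\Sigma')\Sigma'^{-1}\big]+\tfrac12(m-m')^\top(\Sigma^{-1}+\Sigma'^{-1})(m-m').\tag{5}$$
The trace is unchanged if both covariances are replaced by their inverses.

Put $\Theta(A,B)=(A+B)^{-1/2}(A-B)(A+B)^{-1/2}$, so that $\|\Theta(A,B)\|\le1$. The Hellinger affinity $\int\sqrt{d\mu\,d\mu'}$ of the two Gaussians is at most
$$\frac{(\det\Sigma\det\Sigma')^{1/4}}{\det((\Sigma+\Sigma')/2)^{1/2}}=\det\big(I-\Theta(\Sigma,\Sigma')^2\big)^{1/4}\le e^{-\|\Theta(\Sigma,\Sigma')\|_F^2/4}.\tag{6}$$

If two laws have Kullback–Leibler divergence at most $1/2$, Pinsker's inequality shows that the two error probabilities of any test sum to at least $1/2$ [14].

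## B Proofs

### B.1 Proof of Proposition 4.1

In (2), take $Z=d^{-1/2}(1,\dots,1)^\top$ and a scalar $A=a$. The covariance has eigenvalue $s(a)^2=a/(1+a)$ along $Z$, and eigenvalue $1$ elsewhere. Hence $\mathsf W(\mu_a,\gamma_d)=1-s(a)$.

Let $a=\sqrt{\pi+1/n}$ and $a'=a+c_1/\sqrt n$, with $c_1\le1$. Then $a'\le2a\le2\sqrt2$. Chernoff's bound gives $\mathbb P(|T|\le\alpha d/2)\le e^{-\alpha d/8}$. By Lemma C.3(i), the divergence between the two samples is at most
$$\frac{c_1^2}2\,\mathbb E\Big(a+\frac{|T|}d\Big)^{-2}\le\frac{c_1^2}2\Big(\frac\pi{a^2}+d^2e^{-\alpha d/8}+\frac4{\alpha^2}\Big).$$
This is at most $1/2$ for a small constant $c_1$. On the other hand,
$$s(a')-s(a)\gtrsim\frac{a'-a}{\sqrt a}\asymp\big(n(1+n\pi)\big)^{-1/4}.$$
Since $s(a')\le0.9$, the squared distances are separated by the same order. The two-point method gives both claims. ∎

### B.2 Proof of Proposition 4.2

**Debiasing.** The positive part is the Frobenius projection onto the positive semidefinite cone. The Powers–Størmer inequality and Lemma C.2 therefore bound the risk by $\sqrt d\,\mathbb E\|\widehat\Xi^{\rm deb}-\Sigma\|_F\lesssim d^{3/2}/\sqrt n$.

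For the lower bound, take $X=\xi(e_1+e_2)/\sqrt2$ with $\xi\sim\mathcal N(0,1)$, and $v=(e_1-e_2)/\sqrt2$. Projecting on $v$ shows that the loss is at least $v^\top\widehat\Xi^{\rm deb}_+v\ge Y_+$, where $Y=v^\top\widehat\Xi^{\rm deb}v$. With $\omega_j=\mathbf 1_{j\in S}$, the variable $Y$ is an average of $n$ independent copies of
$$\frac{\xi^2}4\Big(\frac{\omega_1}{p_1}+\frac{\omega_2}{p_2}-\frac{2\omega_1\omega_2}{p_1p_2}\Big).$$
Thus $\mathbb EY=0$, $\mathbb EY^2\asymp1/n$ and $\mathbb EY^4\lesssim1/n^2$. Hölder's inequality gives
$$2\mathbb EY_+=\mathbb E|Y|\ge(\mathbb EY^2)^{3/2}(\mathbb EY^4)^{-1/2}\gtrsim n^{-1/2}.$$

**Complete cases.** Compare the laws $\mathcal N(0,s^2e_1e_1^\top)$ for $s=1/2$ and $s'=1/2+c(1\wedge(n\pi)^{-1/2})$. Their distance is $s'-s$. The divergence between the samples of complete rows is at most $Cn\pi(s'-s)^2\le1/2$ for small $c$. The two-point method applies. ∎

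### B.3 Proof of Lemma 5.1

**Change of measure.** Let $B=M+\tau I$ and $D=\tau(P^{-1}-I)$. Since $D$ is diagonal, every symmetric matrix $B'$ satisfies
$$\det(B'+D)=\sum_{S}\det(B'_S)\prod_{j\in T}D_{jj},$$
where an empty determinant equals $1$. Hence
$$\nu(S)=\frac{\det(B_S)\prod_{j\in T}D_{jj}}{\det(B+D)}$$
is a probability distribution. The Schur complement of $B_S$ in $B$ is $((B^{-1})_T)^{-1}\succeq\tau I$, so $\tau^{|T|}\det B_S\le\det B$. The mask has law $\mathbb P(S)=\pi\prod_{j\in T}(p_j^{-1}-1)$. It follows that $\mathbb P(S)\ge\kappa(\tau)\nu(S)$ for every $S$.

**Second derivative.** For small $|t|$, the same expansion and Jensen's inequality give
$$\log\frac{\det(B+D+tH)}{\det(B+D)}=\log\mathbb E_\nu\frac{\det(B_S+tH_S)}{\det B_S}\ge\mathbb E_\nu\log\frac{\det(B_S+tH_S)}{\det B_S}.$$
Equality holds at $t=0$, so the difference of the two sides has a nonnegative second derivative there. That is,
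$$\mathbb E_\nu\operatorname{tr}[(B_S^{-1}H_S)^2]\ge\operatorname{tr}[((B+D)^{-1}H)^2].$$
Since $M_S^{-1}\succeq B_S^{-1}$ and $B+D=M+\tau P^{-1}$, trace monotonicity proves (3).

**Entries.** Take $\tau=\tau_j$. Since $P^{-1}\succeq(1+\alpha)I$,
$$\kappa(\tau_j)\ge\pi\prod_{i=1}^d\Big(1+\frac{\alpha\tau_j}{\tau_i+\tau_j}\Big)\ge\pi\beta^j.$$
Since $P^{-1}\preceq I/\alpha$, the trace in (3) is at least $(u_i^\top Hu_j)^2/(\tau_j+\tau_j/\alpha)^2$ for $i\le j$. This proves (4). ∎

### B.4 Proof of Proposition 5.2

**Reduction to a finite model.** Subtract $\widetilde m$ from each row, and add independent $\mathcal N(0,1/n)$ noise to each observed entry. The noise moves the target by at most $d/n$ in $\mathsf D^2$, and $d/n\lesssim\psi_n$ by Lemma C.1. For the same reason, we may replace $\delta$ by $C(\delta+d/n)$.

After renaming, $\delta\ge20d/(\alpha n)$, and the zero-filled rows $y_1,\dots,y_n$ are masked copies of $Y\sim\mathcal N(b,\Sigma)$. The pair $(b,\Sigma)$ lies in
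$$\mathcal K=\Big\{(b,\Sigma):\ |b|^2\le\frac{20d}{\alpha n},\ \ \frac In\preceq\Sigma\preceq2I,\ \ \|\Sigma^{1/2}-\widetilde\Sigma^{1/2}\|_F^2\le\delta\Big\}.$$

Let $\mathcal K_0\subset\mathcal K$ be a net of mesh $0.01/n^2$ for the distance $|b-b'|+\|\Sigma-\Sigma'\|_F$, chosen with $\log|\mathcal K_0|\lesssim d^2\log(2n)$. Replace the parameter by its nearest net point. By (5) and Pinsker's inequality, this changes the law of the sample by at most $0.01$ in total variation. It moves the target by at most $1/n$ in $\mathsf D^2$.

It therefore suffices to estimate $(b,\Sigma)\in\mathcal K_0$ with success probability $0.97$. The final estimator adds back $\widetilde m$ and projects onto $\mathcal G$.

Put $\Xi=\Sigma+bb^\top$, $M=\widetilde\Sigma+\delta I$ and $E=\Sigma^{1/2}-\widetilde\Sigma^{1/2}$. Since $n\ge d$, we have $\|\Xi\|\lesssim1$. Moreover,
$$\Xi-\widetilde\Sigma=E\widetilde\Sigma^{1/2}+\widetilde\Sigma^{1/2}E+E^2+bb^\top,\qquad\widetilde\Sigma\preceq2\Sigma+2E^2.$$
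Consequently,
$$\|M^{-1/2}(\Xi-\widetilde\Sigma)M^{-1/2}\|_F\le4,\qquad\Xi\preceq5M,\qquad M\preceq2\Sigma+3\delta I.\tag{7}$$
Let $\tau_j,u_j$ be as in Lemma 5.1 for this $M$. In the rest of this proof, $\Delta_{ij}$ means $u_i^\top\Delta u_j$. Submatrices indexed by $S$ still refer to the original coordinates.

**Generalized least squares.** Let $G_S$ be $M_S^{-1}$ padded with zeros, and let $\mathcal J(H)=\mathbb E[G_SHG_S]$. The operator $\mathcal J$ is self-adjoint on symmetric matrices, and its quadratic form $\mathcal I_M$ is positive definite. The estimator
$$\widehat\Xi^{\rm gls}=\widetilde\Sigma+\mathcal J^{-1}\Big(\frac1n\sum_{l=1}^nG_{S_l}(y_ly_l^\top-\widetilde\Sigma)G_{S_l}\Big)$$
is unbiased for $\Xi$.

Fix $i\le j$, and let $H=\mathcal J^{-1}\big(\tfrac12(u_iu_j^\top+u_ju_i^\top)\big)$. Then $\mathcal I_M(H)=H_{ij}$, so (4) gives $\mathcal I_M(H)\lesssim\tau_j^2/(\pi\beta^j)$.

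With $B=G_SHG_S$, the entry $(\widehat\Xi^{\rm gls}-\widetilde\Sigma)_{ij}$ is an average of independent copies of $Y^\top BY-\operatorname{tr}(B\widetilde\Sigma)$. Given $S$, this variable has variance
$$2\operatorname{tr}[(B\Sigma)^2]+4b^\top B\Sigma Bb\le2\operatorname{tr}[(B\Xi)^2].$$
By (7) and the identity $G_SMG_S=G_S$, its conditional second moment is at most
$$2\operatorname{tr}[(B\Xi)^2]+\big(\operatorname{tr}[B(\Xi-\widetilde\Sigma)]\big)^2\le66\operatorname{tr}[(BM)^2]=66\operatorname{tr}[(G_SH)^2].$$
Averaging over $S$ gives
$$\operatorname{Var}\big(\widehat\Xi^{\rm gls}_{ij}\big)\lesssim\frac{\tau_j^2}{n\pi\beta^j}.\tag{8}$$

**A confidence set.** Set $r=0$ if $n\pi\ge1$, and $r=d\wedge\lceil2\ell_n/\log\beta\rceil$ otherwise. Define a symmetric matrix $\check\Xi$ as follows. For $i\le j$, take $\check\Xi_{ij}=\widehat\Xi^{\rm gls}_{ij}$ if $j>r$ and $\tau_j^2<\pi\beta^j$. Otherwise take the corresponding entry of (1), computed from the $y_l$.

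For symmetric $\Delta$, define two seminorms:
$$|\Delta|_{(1)}=\|(\Delta_{ij})_{i,j\le r}\|,\qquad|\Delta|_{(2)}=\sum_{j>r}\Big(\frac1{\tau_j}\sum_{i\le j}\Delta_{ij}^2\Big)^{1/2}.$$
By Lemma C.2, $|\check\Xi-\Xi|_{(1)}\lesssim\sqrt{r/n}$ with probability $0.99$. The second seminorm vanishes if $r=d$. If $r<d$, Lemma C.2, inequality (8) and $1\wedge x^2\le x$ give
$$\mathbb E|\check\Xi-\Xi|_{(2)}\lesssim\sum_{j>r}\Big(\frac j{n\sqrt{\pi\beta^j}}\Big)^{1/2}\lesssim\frac{\beta^{-r/8}}{(n\sqrt\pi)^{1/2}}\lesssim\sqrt{\psi_n}.$$
The last step is immediate when $n\pi\ge1$. When $n\pi<1$ and $r<d$, we have $\ell_n<d$, so $\beta^{-r/8}\le e^{-\ell_n/4}\le(n\pi)^{1/4}$. The fraction is then at most $n^{-1/4}\lesssim\sqrt{\psi_n}$.

Let $\mathcal C$ be the set of $(b',\Sigma')\in\mathcal K_0$ such that
$$|\Sigma'+b'b'^\top-\check\Xi|_{(1)}\le C\sqrt{r/n},\qquad|\Sigma'+b'b'^\top-\check\Xi|_{(2)}\le C\sqrt{\psi_n}.$$
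For large enough $C$, the set $\mathcal C$ contains the true parameter with probability at least $0.98$. **Our estimator $(\widehat b,\widehat\Sigma)$ maximizes the likelihood of the observed entries over $\mathcal C$.** It is arbitrary if $\mathcal C$ is empty.

**The relative error has small trace norm.** Suppose $n\pi<1$. We show that, outside a further event of probability $0.01$,
$$\|\Theta(\widehat\Sigma,\Sigma)\|_*\lesssim k_n.\tag{9}$$

For a candidate in $\mathcal K_0$, let $\rho$ be the Hellinger affinity between its law for one incomplete row and the true law. Apply Markov's inequality to the square root of the likelihood ratio. The candidate's likelihood is at least the true likelihood with probability at most $\rho^n\le e^{-n(1-\rho)}$.

By a union bound, with probability $0.99$ every candidate that matches or exceeds the true likelihood has $n(1-\rho)\le\log(100|\mathcal K_0|)\le C_1d^3$. Here we used $n<\alpha^{-d}$. This applies to our estimator whenever the truth lies in $\mathcal C$. By (6),
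$$\mathbb E_S\Big[1-\exp\big(-\|\Theta(\widehat\Sigma_S,\Sigma_S)\|_F^2/4\big)\Big]\le C_1d^3/n.\tag{10}$$

Fix an integer constant $L\ge 20$ such that $e^{L/4-1}\ge8C_1$. If $d/k_n<(L/\alpha)^2$, then (9) follows from $\|\Theta\|_*\le d$.

Otherwise set $k=Lk_n\le d$. In this case $\ell_n<d$, so $n\pi\ge e^{-\ell_n}$. Also $\alpha d/k\ge(d/k_n)^{1/2}\ge(ed/k_n)^{1/4}$. Lemma C.1(i) gives
$$n\,\mathbb P(|T|\le k)\ge n\pi\binom dk\alpha^k\ge e^{-\ell_n+Lg(k_n)/4}\ge(ed)^{L/4-1}\ge8C_1d^4.$$
Hence, for some $S$ with $|T|\le k$, the bracket in (10) is at most $1/(8d)$. For this $S$ we have $\|\Theta(\widehat\Sigma_S,\Sigma_S)\|_F^2\le1/d$, so $\|\Theta(\widehat\Sigma_S,\Sigma_S)\|_*\le1$. Lemma C.4(iii) gives $\|\Theta(\widehat\Sigma,\Sigma)\|_*\le2k+1$, which proves (9).

**Final bound.** Work on the events above, which together have probability at least $0.97$. Let $H$ and $\Phi=\operatorname{tr}[H(\widehat\Sigma-\Sigma)]$ be given by Lemma C.4 for the pair $(\widehat\Sigma,\Sigma)$. Let $\Delta=\widehat\Sigma+\widehat b\widehat b^\top-\Xi$. Both parameters lie in $\mathcal C$, so $|\Delta|_{(1)}\lesssim\sqrt{r/n}$ and $|\Delta|_{(2)}\lesssim\sqrt{\psi_n}$.

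Split $\operatorname{tr}(H\Delta)$ into the leading $r\times r$ block and the remaining entries. Applying Cauchy–Schwarz in each column $j>r$ gives
$$\Phi\le\|H\|_*\,|\Delta|_{(1)}+2\|HM^{1/2}\|\,|\Delta|_{(2)}+\|H\|\big(|b|^2+|\widehat b|^2\big).$$

The first term is zero if $n\pi\ge1$. Otherwise it is $\lesssim k_n\sqrt{\ell_n/n}\lesssim\psi_n$, by (9) and Lemma C.4(ii). The last term is $\lesssim d/n\lesssim\psi_n$. For the middle term, (7) and Lemma C.4 give
$$\|HM^{1/2}\|^2\le2\operatorname{tr}(H\Sigma H)+3\delta\|H\|^2\le\Phi+\delta.$$
Thus $\Phi\lesssim\psi_n+\sqrt{\psi_n(\Phi+\delta)}$, which implies $\Phi\lesssim\psi_n+\sqrt{\psi_n\delta}$. By Lemma C.4(i), the error in $\mathsf D^2$ is at most $8\Phi+|\widehat b-b|^2$, which has the claimed order. ∎

### B.5 Proof of Lemma 5.3

Let $\zeta=\alpha/16$ and $w_j=1\wedge e^{r-\zeta j}$. Draw $Z=[U\ V]$ with independent centered Gaussian entries, where $U$ has $k$ columns and $V$ has $r$. In row $j$, the entries of $U$ have variance $w_j^2/r$ and those of $V$ have variance $w_j^4/r$.

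Fix $a\le k<b$. We show that $\mathbb E_{T,Z}[Q_{aa}Q_{bb}]\lesssim1$ by splitting on $|T|$. We use throughout that $Q\preceq I/\lambda$ and that a given set $T$ has probability at most $\pi\alpha^{-|T|}$.

**Case $|T|<k$.** There are at most $e^{g(k-1)}$ such sets. Their contribution is at most $\pi\alpha^{-r}e^{g(k-1)}/\lambda^2\le1$, provided $C_0\ge1/\alpha$.

**Case $|T|\ge8r$.** Let $J$ consist of the $8r$ smallest elements of $T$, and let $j^\circ=\max J$. Then $Q\preceq(Z_J^\top Z_J)^{-1}$.

Every column of $Z_J$ has covariance at least $(w_{j^\circ}^4/r)I$. Its squared distance to the span of the other columns therefore stochastically dominates $w_{j^\circ}^4\chi^2_\nu/r$, where $\nu=8r-(k+r)+1\ge6r+1$. Since $\mathbb E(\chi_\nu^2)^{-2}=1/((\nu-2)(\nu-4))\le r^{-2}$, Cauchy–Schwarz gives
$$\mathbb E_Z[Q_{aa}Q_{bb}]\le w_{j^\circ}^{-8}\le1+e^{8\zeta j^\circ-8r}.$$

Each feature is missing with probability at least $\alpha$. By coupling, on the event $|T|\ge8r$, the index $j^\circ$ is at most a sum of $8r$ independent geometric variables with parameter $\alpha$. Each has moment generating function $\alpha/(e^{-8\zeta}-1+\alpha)\le2$ at $8\zeta$. The contribution of this case is at most $1+(2/e)^{8r}\le2$.

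**Case $k\le|T|<8r$.** Now let $J$ consist of the $k$ largest elements of $T$, and let $j^*=\min J$. With $D=\operatorname{diag}(w_j)_{j\in J}$, write $U_J=DG/\sqrt r$ and $V_J=D^2G'/\sqrt r$. The matrices $G$ and $G'$ are independent standard Gaussians, of sizes $k\times k$ and $k\times r$.

We have $Q\preceq(\lambda I+Z_J^\top Z_J)^{-1}$. The leading $k\times k$ block of the right side is the inverse of
$$\lambda I+\lambda U_J^\top(\lambda I+V_JV_J^\top)^{-1}U_J=\lambda I+\lambda G^\top\big(r\lambda D^{-2}+DG'G'^\top D\big)^{-1}G.$$
Set $\xi^2=r\lambda w_d^{-2}+w_{j^*}^2\|G'\|_F^2$. Then
$$\lambda Q_{aa}\le1\wedge\xi^2\big((G^\top G)^{-1}\big)_{aa}.$$
The last diagonal entry has law $1/\chi_1^2$ and is independent of $\xi$. Given $\xi$, the right side has expectation at most $\frac12\int_{\mathbb R}(1\wedge\xi^2/x^2)\,dx=2\xi$, because the standard normal density is below $1/2$. Therefore
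$$\mathbb E_Z[Q_{aa}Q_{bb}]\le\frac2{\lambda^2}\Big(\sqrt{r\lambda}\,e^{\zeta d}+re^{r-\zeta j^*}\Big).$$

The number of subsets of $[j]$ with at most $8r$ elements is at most $(2/\zeta)^{8r}(1+\zeta/2)^j\le C^re^{\zeta j/2}$. So this case contains at most $C^re^{\zeta d/2}$ sets $T$. At most $e^{g(k-1)}C^re^{\zeta j/2}$ of them have $j^*=j$. After enlarging $C$, the total contribution is at most
$$C^r\frac\pi{\lambda^2}\Big(\sqrt\lambda\,e^{3\zeta d/2}+e^{g(k-1)}\Big)\le\Big(\frac C{C_0^{3/4}}\Big)^r\pi^{1/4}e^{3\zeta d/2}+\Big(\frac C{C_0}\Big)^r.$$
Since $\pi\le e^{-\alpha d}$, this is at most $2$ for large enough $C_0$.

**Singular values.** The first $8r$ rows have $w_j=1$. By Appendix A with $t=\sqrt r$, we have $\sigma_{\min}(Z)\ge\sqrt2-1$ with probability at least $1-e^{-1/2}>0.39$. Splitting the rows at $j=r/\zeta$ also gives
$$\mathbb E\|Z\|\le\zeta^{-1/2}+\sqrt2+\Big(2\sum_{j>r/\zeta}w_j^2\Big)^{1/2}\lesssim1.$$
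By Markov's inequality, the required upper bounds on $\|Z\|$ and on $\sum_{a\le k<b}\mathbb E_T[Q_{aa}Q_{bb}]$ each hold with probability $0.9$. Some realization of $Z$ has all three properties. ∎

### B.6 Proof of Theorem 5.4

**Upper bound.** Fix $N$, and let $K=1\vee\max_{n\le N}\overline R_n/\psi_n$, which is finite. For $3d\le n\le N$, take three disjoint blocks of $n'=\lfloor n/3\rfloor$ rows.

On the first block, let $\widetilde m$ be the average of the $P^{-1}x_i$. Its mean squared error is at most $2d/(\alpha n')$. On the second block, run an estimator whose risk in $\mathsf D^2$ is at most $2K\psi_{n'}$, and let $\widetilde\Sigma$ be its covariance. By Markov's inequality, with probability at least $0.8$ these satisfy the hypotheses of Proposition 5.2, for sample size $n'$ and $\delta=20K\psi_{n'}$.

Apply that proposition to the third block. By Lemma C.1(ii), the result satisfies $\mathsf D^2\lesssim\sqrt K\,\psi_n$ with probability at least $0.72$. For $n<3d$, every estimator in $\mathcal G$ satisfies this bound, by Lemma C.1(iii).

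Lemma C.5 now gives $\overline R_n\lesssim\sqrt K\,\psi_n$ for all $n\le N$. Hence $K\lesssim\sqrt K$, so $K\lesssim1$ uniformly in $N$ and $d$. Together with $\overline R_n\le5d$, this proves the upper bound.

**Lower bound: choice of parameters.** For $d<16$, the bound follows from Proposition 4.1 applied to $\widehat F=\mathsf W(\widehat\mu,\gamma_d)$. The case $n<d$ follows from the case $n=d$, because $R_n\ge R_d$ and $\psi_d\gtrsim d$. So assume $n\ge d\ge16$.

Let $h_n=\ell_n/\log(ed/\ell_n)$. For a small constant $\epsilon\le1/16$, set $r=\lceil\epsilon\ell_n\rceil$ and $k=\lceil\epsilon h_n\rceil$. Then $1\le k\le r\le d/8$. Lemma C.1(i) gives
$$g(k-1)\le g(\epsilon h_n)\le\epsilon\big(2+\log(1/\epsilon)\big)\ell_n.$$
For small enough $\epsilon$, it follows that $\pi C_0^re^{g(k-1)}\le C_0\pi e^{\ell_n}\le eC_0(\pi+1/n)$. We may therefore take $Z$ from Lemma 5.3 with
$$\lambda^2=eC_0\,r\,(\pi+1/n).$$
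We have $\lambda\lesssim1$, since $r\le n$ always and $r=1$ when $n\pi\ge1$.

**Lower bound: Assouad's argument.** Let $\Omega$ be the set of $\theta\in\{\pm1\}^{k\times r}$ with $\|\theta\|\le C\sqrt r$. For large $C$, it contains at least three quarters of all sign matrices. For $\theta\in\Omega$, define
$$A_\theta=\lambda I+t\begin{pmatrix}0&\theta\\\theta^\top&0\end{pmatrix},\qquad t=\frac{c_1}{\sqrt n}.$$
For small $c_1$, the eigenvalues of $A_\theta$ lie in $[\lambda/2,3\lambda/2]$.

Suppose $\theta,\theta'\in\Omega$ differ only in the entry that occupies position $(a,b)$ of $A_\theta$. By Lemma C.3(i) and trace monotonicity, the divergence between the two samples is at most
$$2n\,\mathbb E\operatorname{tr}\big[((A_\theta-A_{\theta'})Q)^2\big]\le32c_1^2\,\mathbb E[Q_{aa}Q_{bb}].$$
By Lemma 5.3, for small $c_1$ this is at most $1/2$ for at least half of the $kr$ positions.

In each such direction, at least $2^{kr}/4$ edges of the hypercube have both ends in $\Omega$. On each of these edges, the two probabilities of misidentifying the entry sum to at least $1/2$. Summing over edges and directions, every estimator of $\theta$ has worst-case expected Hamming error at least $kr/16$.

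By Lemma C.3(ii), $\mathsf W^2(\mu_{A_\theta},\mu_{A_{\theta'}})$ is at least $ct^2/\lambda$ times the Hamming distance. Replacing $\widehat\mu$ by the nearest $\mu_{A_\theta}$ at most doubles its error. Hence
$$R_n\gtrsim\frac{kr}{n\lambda}\asymp\frac{k\sqrt r}{\sqrt{n(1+n\pi)}}\asymp\psi_n.\qquad∎$$

### B.7 Proof of Corollary 5.5

For Monge maps, the upper bound is $\overline R_n$. The lower bound is $R_n$, since $\|\widehat{\mathsf T}-\mathsf T_\mu\|_{L^2(\gamma_d)}\ge\mathsf W(\widehat{\mathsf T}_\sharp\gamma_d,\mu)$.

For the distance, the upper bound follows from Theorem 5.4 and the triangle inequality, using $\widehat F=\mathsf W(\widehat\mu,\widehat\eta)$. For the lower bound, fix $\eta=\gamma_d$ and apply Proposition 4.1 with Jensen's inequality. Then exchange the roles of the two samples. ∎

## C Additional Lemmas

**Lemma C.1** (The rate). The function $g$ is increasing on $[0,d]$. With $h_n=\ell_n/\log(ed/\ell_n)$:

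(i) $\ell_n\le g(h_n)\le2\ell_n$ and $g(k_n)\ge\ell_n\vee\log(ed)$.

(ii) $\psi_{n'}\le2(n/n')^4\psi_n$ for $n'\le n$.

(iii) $\psi_n\gtrsim d/n$ for all $n$, and $\psi_n\gtrsim d$ for $n\le3d$.

*Proof.* We have $g'(x)=\log(d/x)\ge0$ on $(0,d]$.

(i) With $L=\log(ed/\ell_n)\ge1$, we have $g(h_n)=\ell_n(1+L^{-1}\log L)$. Also $h_n\vee1\le k_n\le d$.

(ii) Let $t=n/n'$. Then $\ell_{n'}\le\ell_n+\log t\le t\ell_n$, and so $\log(ed/\ell_n)\le t\log(ed/\ell_{n'})$. Thus $k_{n'}\le2t^2k_n$. The denominator of $\psi$ changes by a factor of at most $t$.

(iii) If $n\le\pi^{-1/2}$, then $\ell_n\ge\alpha d/2$, so $\psi_n\asymp d^{3/2}/\sqrt n$ and both claims hold. Otherwise $(n\psi_n)^2\ge(\pi+1/n)^{-1}\ge\pi^{-1/2}/2\gtrsim d^2$. In this second case, $n\le3d$ forces $d\lesssim1$, which gives the last claim. ∎

**Lemma C.2** (Debiasing). Suppose the rows are Gaussian with second moment matrix $\Xi$, where $\|\Xi\|\lesssim1$. Then (1) is unbiased for $\Xi$, and its entries in any fixed orthonormal basis have variance $\lesssim1/n$. The compression of its error to a fixed subspace of dimension $r\le n$ has norm $\lesssim\sqrt{r/n}$ with probability $0.99$.

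*Proof.* Unbiasedness is checked entrywise. Let $u$ be a unit vector. Given the mask, $u^\top P^{-1}x_i$ is Gaussian with bounded second moment, so its square has bounded sub-exponential norm. The diagonal correction is a combination of squared coordinates, with coefficients whose absolute values sum to at most $\alpha^{-2}$. It also has bounded sub-exponential norm.

Polarization gives the variance bound. Bernstein's inequality [13] gives
$$\mathbb P\big(|u^\top(\widehat\Xi^{\rm deb}-\Xi)u|>s\big)\le2e^{-cn(s^2\wedge s)}.$$
A union bound over a $1/4$-net of the unit sphere of the subspace, of size at most $9^r$, gives the last claim. ∎

**Lemma C.3** (The family (2)).

(i) Let $\Gamma=Z_T^\top Z_T$. The Kullback–Leibler divergence between one incomplete row from $\mu_A$ and one from $\mu_{A'}$ is at most
$$\tfrac12\,\mathbb E\operatorname{tr}\big[(A-A')(A+\Gamma)^{-1}(A-A')(A'+\Gamma)^{-1}\big].$$

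(ii) Suppose $Z$ has full column rank with singular values in $[c,C]$. Suppose the eigenvalues of $A$ and $A'$ lie in $[\lambda/2,3\lambda/2]$, where $\lambda\lesssim1$. Then $\mathsf W^2(\mu_A,\mu_{A'})\gtrsim\|A-A'\|_F^2/\lambda$.

*Proof.* (i) Fix $S$, and put $K=A+\Gamma$ and $K'=A'+\Gamma$. By the Schur complement and Woodbury formulas, the observed entries have precision matrix $\Lambda=I+Z_SK^{-1}Z_S^\top$. It satisfies $Z_S^\top\Lambda^{-1}Z_S\preceq K$, and likewise for $\Lambda'$.

With $F=K^{-1}-K'^{-1}$, we have $\Lambda-\Lambda'=Z_SFZ_S^\top$. By (5) and trace monotonicity, the conditional divergence is at most
$$\tfrac12\operatorname{tr}(FKFK')=\tfrac12\operatorname{tr}\big[(K-K')K^{-1}(K-K')K'^{-1}\big].$$
Averaging over $S$ proves (i).

(ii) Under $\mu_A$, the vector $Y=Z^\top X$ has covariance $B=(A^{-1}+(Z^\top Z)^{-1})^{-1}\preceq A$. Define $Y'$ and $B'$ likewise. Then
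$$A-A'=AB^{-1}(B-B')B'^{-1}A'.$$
The outer factors have bounded norm, since $AB^{-1}=I+A(Z^\top Z)^{-1}$. Hence $\|A-A'\|_F\lesssim\|B-B'\|_F$.

For any coupling, $B-B'=\mathbb E[(Y-Y')Y^\top]+\mathbb E[Y'(Y-Y')^\top]$. By Cauchy–Schwarz,
$$\|B-B'\|_F\le\big(\|B\|^{1/2}+\|B'\|^{1/2}\big)\big(\mathbb E|Y-Y'|^2\big)^{1/2}\lesssim\sqrt\lambda\,\big(\mathbb E|X-X'|^2\big)^{1/2}.$$
Taking the infimum over couplings proves (ii). ∎

**Lemma C.4** (Linearizing the loss). Let $A,B\succ0$, $N=A+B$ and $\Theta=\Theta(A,B)$. Let $H$ be the symmetric solution of $NH+HN=A-B$, and let $\Phi=\operatorname{tr}[H(A-B)]=2\operatorname{tr}(HNH)$. Then:

(i) $\|A^{1/2}-B^{1/2}\|_F^2\le8\Phi$.

(ii) $\|H\|\le1/2$ and $\|H\|_*\le\|\Theta\|_*/2$.

(iii) $\|\Theta\|_*\le\|\Theta(A_S,B_S)\|_*+2|T|$ for every $S\subset[d]$.

*Proof.* (i) Let $\Delta=A-B$ and $A_t=B+t\Delta$, so that $A_t\succeq(t\wedge(1-t))N$ for $0<t<1$. In an eigenbasis of $A_t$, with eigenvalues $a_i$,
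$$\Big\|\frac d{dt}A_t^{1/2}\Big\|_F^2=\sum_{i,j}\frac{\Delta_{ij}^2}{(\sqrt{a_i}+\sqrt{a_j})^2}\le\sum_{i,j}\frac{\Delta_{ij}^2}{a_i+a_j}.$$
The last sum equals the supremum of $2\operatorname{tr}(K\Delta)-2\operatorname{tr}(KA_tK)$ over symmetric $K$. It is therefore at most $\Phi/(t\wedge(1-t))$. Taking square roots and integrating over $t$ proves (i).

(ii) We have $H=\mathcal L(\Theta)$, where
$$\mathcal L(K)=\int_0^\infty e^{-tN}N^{1/2}KN^{1/2}e^{-tN}\,dt.$$
The map $\mathcal L$ preserves positivity, sends $I$ to $I/2$, and halves traces. The first claim follows from $-I\preceq\Theta\preceq I$. The second follows by splitting $\Theta$ into its positive and negative parts.

(iii) Let $E_S$ be the inclusion of $\mathbb R^S$ in $\mathbb R^d$. The matrix $O=N^{1/2}E_SN_S^{-1/2}$ is an isometry, and $O^\top\Theta O=\Theta(A_S,B_S)$. With $\Pi=OO^\top$,
$$\Theta=\Pi\Theta\Pi+(I-\Pi)\Theta+\Pi\Theta(I-\Pi).$$
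Each of the last two terms has rank at most $|T|$ and norm at most $1$. ∎

The final lemma uses the standard devices of majority voting and intersecting confidence sets; see [15].

**Lemma C.5** (From probability to expectation). Let $K\ge1$. Suppose that for every sample size $n'\le n$, some estimator satisfies $\mathsf D^2(\widehat\mu,\mu)\le K\psi_{n'}$ with probability at least $0.7$, for all $\mu\in\mathcal G$. Then $\overline R_n\lesssim K\psi_n$.

*Proof.* For each integer $1\le t\le n$, run the estimator on $t$ disjoint blocks of size $\lfloor n/t\rfloor$. Let $\mathcal C_t$ be the set of points of $\mathcal G$ within squared distance $K\psi_{\lfloor n/t\rfloor}$ of more than half of the outputs. For $t>n$, let $\mathcal C_t=\mathcal G$.

Hoeffding's inequality gives $\mathbb P(\mu\notin\mathcal C_t)\le e^{-0.08t}$. Any two majorities intersect, so Lemma C.1 bounds the squared diameter of $\mathcal C_t$ by $CKt^4\psi_n$ for every $t$.

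Output a point of $\bigcap_{t\ge s}\mathcal C_t$, for the smallest $s$ for which this set is nonempty. Let $s^*$ be the smallest $s$ for which it contains $\mu$. Both the output and $\mu$ lie in $\mathcal C_{s^*}$. Since $s^*$ has exponential tails, the risk is at most $CK\psi_n\,\mathbb E(s^*)^4\lesssim K\psi_n$. ∎
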